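# Optimizing All Rewards From an Imperfect Representation, Without the Horizon Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forward-backward (FB) representation of a Markov decision process gives an explicit policy for every reward. Touati and Ollivier proved that these policies are optimal when the representation is exact. When it has error $\varepsilon$, they lose at most $3\varepsilon/(1-\gamma)$ on rewards bounded by one. We show that the horizon factor disappears if the forward map is the gradient, in the task variable, of the $Q$-function that it defines. All exact representations have this property, and it can be built into a model. For $\varepsilon<1/2$, the same policies then lose at most $2\varepsilon/(1-2\varepsilon)$.

A version of this bound holds at any rank and in continuous spaces, with no coverage coefficient. On average over Gaussian tasks, the optimality gap of a full-rank model is linear in the squared Bellman loss, with no margin assumption. Examples show that these rates are sharp, and that without some such structure no decoding method can avoid the horizon.

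## 1 Introduction

An agent has learned an imperfect summary of a reward-free environment. It is then given a reward and must act at once. How much return does the imperfection cost?

Touati and Ollivier [TO21] answer this for forward-backward representations. These are pairs $(F,B)$ such that $F(s,a,z)^\top B(s',a')$ models the discounted visits of the policy $\pi_z$ that is greedy for $F^\top z$. Their main theorem says that an exact pair yields an optimal policy for every reward. In its approximate form, the model error is multiplied by the horizon $1/(1-\gamma)$.

This factor is costly, because the model error already concerns a sum over the whole future. It persists in recent analyses [AHN+26], and it looks unavoidable: for a policy that is greedy for one approximate value function, it is tight [SY94].

However, an FB model holds a value function for every $z$, and predicts a vector $F$ of which the policy uses only the component $F^\top z$. In an exact representation, the other components are the derivatives of $F^\top z$ in $z$. We call a model *integrable* if it respects this identity, and we measure departures from it by a *defect* $\kappa$. Our results are as follows.

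- The defect replaces the horizon in the FB guarantee (Theorem 3). For integrable models, $3\varepsilon/(1-\gamma)$ becomes $2\varepsilon/(1-2\varepsilon)$. With $\gamma=0.99$ and $\varepsilon=0.1$, the bound drops from $30$ to $0.25$. Nothing changes at test time.
- In any dimension and state space, the gap from a given start is controlled by the model error from that same start, plus a term due to the choice of $B$ (Theorem 4). The relative Bellman error need only be a constant below one.
- Errors that are small only on average over $z$, as in training, have a second-order effect on the average gap of an integrable full-rank model (Theorem 6).
- The leading constant $2$ and the linear dependence on $\kappa$ are optimal. With no assumption on $F$, every decoding method can be forced to lose order $\varepsilon^2/(1-\gamma)$ (Theorem 7).

## 2 Problem and Notation

The environment has a standard Borel state space $S$, a finite action set $A$, a transition kernel $P$ and a discount $\gamma\in(0,1)$. Put $X=S\times A$ and $H=1/(1-\gamma)$. Policies are stationary and may be random. Rewards are bounded functions on $X$, and all functions are measurable.

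Let $P_\pi$ be the transition operator of $\pi$ on $X$, and let $M^\pi=(\mathrm{Id}-\gamma P_\pi)^{-1}$ be its successor measure. The $Q$-function for a reward $u$ is $Q^\pi_u=M^\pi u$. We write $V_u^\pi$ for state values and use a star for optimal quantities.

An *FB model* consists of a probability distribution $\rho$ on $X$, a bounded map $B\colon X\to\mathbb R^d$, and a map $F\colon X\times\mathbb R^d\to\mathbb R^d$ that is bounded when $z$ is bounded. It defines
$$z_u=\mathbb E_\rho[uB],\qquad q_z(x)=F(x,z)^\top z,\qquad \pi_z(s)\in\arg\max_a q_z(s,a).$$
Given a reward $R$, the agent plays $\pi_{z_R}$. The modelled successor measure and its error are the operators
$$\hat M^zu=F(\cdot,z)^\top z_u,\qquad E_z=M^{\pi_z}-\hat M^z .$$
The model is *exact* if $E_z=0$ for all $z$.

Only the subspace $Z=\{z_u\}\subset\mathbb R^d$ is ever used, and $z$ always ranges over it. We measure rewards by $\|\cdot\|$, which is either the sup norm or the $L^2(\rho)$ seminorm. We give $Z$ the norm $|z|=\inf\{\|u\|:z_u=z\}$.

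Let $\|E_z\|_\infty$ denote the operator norm for the sup norm. In finite spaces with $\rho>0$, it is the largest $L^1(\rho)$ error of a row of $F^\top B$. Theorem 2 of [TO21] states that $\pi_{z_R}$ is optimal for exact models. Their Theorem 8 states that $\|E_{z_R}\|_\infty\le\varepsilon$ implies
$$\|V_R^\star-V_R^{\pi_{z_R}}\|_\infty\le \frac{3\varepsilon}{1-\gamma}\|R\|_\infty .\tag{1}$$

As in their proof, we use the *implied reward*
$$r_z=(\mathrm{Id}-\gamma P_{\pi_z})q_z ,$$
for which $q_z$ is exactly the optimal $Q$-function (Lemma 10).

## 3 Removing the Horizon via Integrable Forward Maps

**Core idea.** Here is a sketch for finite $S$, with each reward $u$ identified with $z_u$. The usual argument compares $R$ with the implied reward $r_R$, and pays their difference at every time step. We instead write $R$ *exactly* as an average of implied rewards.

Let the task evolve by $\dot u_t=u_t-r_{u_t}$ from $u_0=R$. Integrating the derivative of $e^{-t}u_t$, and then using the convexity of $Q^\star$ in the reward, gives
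$$R=\int_0^\infty e^{-t}r_{u_t}\,dt,\qquad Q^\star_R\le\int_0^\infty e^{-t}q_{u_t}\,dt .$$
If $F$ is the gradient of $q$, then along this path
$$\dot q=\hat M^u(u-r_u)=E_ur_u,$$
which is of order $\varepsilon$. The average is over a time of order one, so $Q^\star_R\le q_R+O(\varepsilon)$. Finally, $q_R$ is within $O(\varepsilon)$ of the true $Q$-function of $\pi_R$.

**General statement.** Exact forward maps jump where the policy changes, so we express the gradient condition along paths.

**Definition 1 (Integrability defect).** The model has *defect at most $\kappa$* on $U\subset Z$ if, for every $x\in X$ and every $C^1$ path $(z_t)_{0\le t\le1}$ in $U$,
$$\Big|q_{z_1}(x)-q_{z_0}(x)-\int_0^1F(x,z_t)^\top\dot z_t\,dt\Big|\le\kappa\int_0^1|\dot z_t|\,dt .\tag{2}$$
It is *integrable* if it has defect $0$ on $Z$.

The defect depends on the model alone, not on the environment. For a $C^1$ map $F$, it is a bound on the linear form $z^\top\partial_zF$.

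**Proposition 2 (Integrable models).**

1. If $F(x,z)^\top z\ge F(x,z')^\top z$ for all $x,z,z'$, the model is integrable. This covers every exact model.
2. Let $q_z(x)$ be positively homogeneous of degree one in $z$, and $C^1$ away from $0$ with bounded gradient. Then $F=\nabla_zq$, set to $0$ at $z=0$, satisfies $F^\top z=q$ and is integrable.

In particular, any smooth scale-invariant $F$ can be replaced by $\nabla_z(F^\top z)$, which is integrable and defines the same policies. The error $E_z$ must then be measured on the new map.

**Theorem 3 (The defect replaces the horizon).** Let $S$ be finite and use the sup norm. Let $\varepsilon>0$ satisfy $\delta:=(1+\gamma)\varepsilon<1$. Suppose that $\|E_z\|_\infty\le\varepsilon$ for all $z$, and that the defect is at most $\kappa$. Then, for every reward $R$,
$$\|V_R^\star-V_R^{\pi_{z_R}}\|_\infty\le\frac{2\varepsilon+\kappa\delta}{1-\delta}\,\|R\|_\infty .\tag{3}$$

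If the two hypotheses hold only on $U=\{z_u:\|u-R\|_\infty\le\varrho\|R\|_\infty\}$ for some $\varrho\ge0$, put $\theta=(1+\varrho)^{1-1/\delta}$. Then
$$\|V_R^\star-V_R^{\pi_{z_R}}\|_\infty\le\Big[(1-\theta)\frac{2\varepsilon+\kappa\delta}{1-\delta}+\theta\,\frac{2\varepsilon}{1-\gamma}\Big]\|R\|_\infty .\tag{4}$$
The same bounds hold for $Q$-functions.

For $\varrho=0$ the defect hypothesis is void. Thus (4) contains (1), and as $\varepsilon\to0$ it contains the exact theorem of [TO21]. The horizon term is at most $2\varepsilon$ as soon as $1+\varrho\ge H^{\delta/(1-\delta)}$. For small $\delta$, this is a relative radius of about $\delta\log H$.

**Arbitrary dimension and state space.** The hypothesis of Theorem 3 forces $d\ge\#X$. We now drop this restriction, together with the smallness of $\varepsilon$.

Fix an initial distribution $\nu$ on $X$, and write $J_u(\pi)=\nu M^\pi u$ for the return. Define
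$$\varepsilon_\nu=\sup_{z}\sup_{\|u\|\le1}|\nu E_zu|,\qquad \beta(\pi)=\sup\{J_g(\pi):\|g\|\le1,\ z_g=0\}.$$
The first quantity is the model error from the start $\nu$ only. The second is the return that $\pi$ can collect on rewards invisible to $B$. Equivalently, it is the dual-norm distance from $\nu M^\pi$ to the measures $(\psi^\top B)\rho$, $\psi\in\mathbb R^d$.

**Theorem 4 (A horizon-free bound at any rank).** Suppose that the defect is at most $\kappa$, and that for some $\delta\in[0,1)$ and $L<\infty$,
$$|z-z_{r_z}|\le\delta|z|,\qquad \|r_z\|\le L|z|\qquad\text{for all }z.\tag{5}$$
Then, for every reward $R$ and every policy $\pi$ with $\varepsilon_\nu+\beta(\pi)<\infty$,
$$J_R(\pi)-J_R(\pi_{z_R})\le\Big[\Big(1+\frac L{1-\delta}\Big)\big(\varepsilon_\nu+\beta(\pi)\big)+\frac{\kappa\delta}{1-\delta}\Big]\|R\| .$$

Condition (5) has a simple sufficient form in the norm used for training. Define the vector Bellman gap
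$$\Delta_z=B+\gamma P_{\pi_z}F(\cdot,z)-F(\cdot,z).$$

**Corollary 5 (A constant Bellman error is enough).** Use the $L^2(\rho)$ norm, and assume $\mathbb E_\rho[BB^\top]=\mathrm{Id}$. Let the model be integrable, with $\varepsilon_\nu<\infty$ and $\|\Delta_z^\top z\|\le\delta|z|$ for all $z$, where $\delta<1$. Then, for all $R$ and all $\pi$ with $\beta(\pi)<\infty$,
$$J_R(\pi)-J_R(\pi_{z_R})\le\frac{2(\varepsilon_\nu+\beta(\pi))}{1-\delta}\|R\| .$$
Moreover, suppose that some family of policies $(\sigma_z)$ satisfies $J_u^\star-J_u(\sigma_{z_u})\le\omega\|u\|$ for all $u$. Then
$$J^\star_R-J_R(\pi_{z_R})\le\frac{4(\varepsilon_\nu+\omega)}{1-\delta}\|R\| .$$

The zero model has $\delta=1$, so the hypothesis only asks for a uniform improvement over $F=0$. The family $(\sigma_z)$ may be designed with full knowledge of $P$. Up to a constant and its own error, the FB policy therefore matches the best possible use of the code $z_R$.

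## 4 From the Training Loss to Optimality Gaps

**The averaged loss.** Training controls errors on average over $z$, not uniformly. In this section we use the $L^2(\rho)$ norm, assume $\mathbb E_\rho[BB^\top]=\mathrm{Id}$, and draw $z\sim\mathcal N(0,\mathrm{Id})$. Set
$$\mathcal L=\mathcal L_0+\mathcal L_1,\qquad \mathcal L_0=\mathbb E_z\|\Delta_z^\top z\|^2,\qquad \mathcal L_1=\mathbb E_z\|\Delta_z\|^2,$$
where $\|\Delta_z\|^2$ sums over the $d$ components.

The term $\mathcal L_0$ is the squared Bellman error of $q_z$ for the reward $u_z=B^\top z$. In finite spaces with $\rho>0$, the term $\mathcal L_1$ is the squared $L^2(\rho\otimes\rho)$ Bellman error of $F^\top B$, minus its least possible value $\#X-d$.

Let $\pi_z^\star$ be optimal for $u_z$, and put
$$D=\sup_\pi\sup_{\|u\|\le1}J_u(\pi),\qquad \bar\beta^2=\mathbb E_z\big(\beta(\pi_z^\star)+\beta(\pi_z)\big)^2 .$$
Thus $D$ is the largest $L^2(\rho)$ norm of the density of an occupancy measure $\nu M^\pi$. Comparing $u_z$ directly with $r_z$ bounds the average gap by $2D\sqrt{\mathcal L}$. Integrability removes the square root from the term in $D$.

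**Theorem 6 (The average gap is linear in the loss).** If the model is integrable and $D,\mathcal L<\infty$, then
$$\mathbb E_z\big[J^\star_{u_z}-J_{u_z}(\pi_z)\big]\le\tfrac32D\,\mathcal L+\bar\beta\sqrt{\mathcal L}.$$
For $d=\#X$, the reward $u_z$ is white noise on $X$, and $\bar\beta=0$.

No action gap is assumed, and the error may be large for some $z$.

**Limitations.** Usual FB architectures do not enforce integrability. We do not prove that training converges, and we report no experiments.

With greedy policies, uniform accuracy requires $F$ to follow the jumps of $M^{\pi_z}$. Theorem 6 needs no uniform accuracy, and the softmax version of Theorem 3 in Appendix A applies to smooth models.

At low rank, $\beta$ can be as large as the returns themselves. By Corollary 5, this cost belongs to the encoding $B$. Finally, $D\ge H$, so Theorem 6 improves the exponent of the error but is not horizon-free.

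## 5 Examples and Lower Bounds

Below, a model "has error $\varepsilon$" if $\|E_z\|_\infty\le\varepsilon$ for all $z$. In parts 1–3, the gap of $\pi$ is $\|V_R^\star-V_R^\pi\|_\infty$, for a reward with $\|R\|_\infty=1$. All the environments are finite.

**Theorem 7 (Sharpness).** Let $\gamma\ge1/2$, $0<\varepsilon\le1/2$ and $h=\gamma H$.

1. There are an integrable model with error $\varepsilon$ and a reward for which $\pi_{z_R}$ has gap $2\varepsilon$.
2. For each integer $1\le k\le\lceil h\rceil$, there are a model with error $\varepsilon$ and defect at most $19k$, and a reward for which $\pi_{z_R}$ has gap at least $k\varepsilon/8$.
3. Let $h\ge10/\varepsilon$. There are two environments, one model with error $\varepsilon$ in both, and one reward, such that every policy has gap at least $\varepsilon^2H/250$ in one of the two environments.
4. In the setting of Theorem 6, there is a fixed environment with $d=\#X=2$ and two families of models with $\mathcal L\to0$. One is integrable and has average gap $\Theta(\mathcal L)$. The other has average gap $\Omega(\mathcal L^{2/3})$.

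For $\varepsilon\le1/4$, parts 1 and 2 together with Theorem 3 determine the worst-case gap of FB policies up to absolute constants:
$$\Theta\Big(\varepsilon\,\min\Big\{1+\kappa,\ \frac1{1-\gamma}\Big\}\Big).$$

Part 3 shows that a hypothesis beyond accuracy is necessary. Without one, the model may lack the information needed for a horizon-free guarantee, however much computation is spent on it.

## 6 Related work

The closest work is [TO21], whose framework and implied rewards we use. Their Theorem 9 bounds the gap by errors accumulated along optimal trajectories, and essentially gives the case $\varrho=0$ of (4). Their Theorem 14 gives a bound in terms of quantities like $\beta$ when $F$ is perfectly trained for the given $B$. Corollary 5 keeps such a bound when $F$ has a constant relative Bellman error.

Zheng, Jayanth and Eysenbach [ZJE26] show that exact models need $d\ge\#X$. Azad et al. [AHN+26] combine Theorem 8 of [TO21] with spectral estimates, keeping its factor $1/(1-\gamma)$. Sun et al. [SZT+26] adapt its proof to successor features. The transfer bounds of [BBQ+19] also multiply the approximation error by the horizon. Classical bounds in weighted norms carry coverage coefficients as well [Mun07]. Bagatella et al. [BRMK26] introduce entropy-regularized FB and prove optimality for exact models; Theorem 8 below treats inexact ones.

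Gaps of higher order in the value error are known under margin or growth conditions [Far11, HKU21, WBG26], and under strong regularization [Oll25]. Theorem 6 uses neither.

The fact that successor features are gradients of optimal values is an instance of the envelope theorem, and is not new. It is used in inverse reinforcement learning [NS07]. The inequality in Proposition 2(1) is familiar in multi-objective learning [RVWD13, YSN19], and appears for exact models in [TO21, Theorem 4]. Definition 1 is a quantitative form of the conservative fields of Bolte and Pauwels [BP21], and fitting a function together with its gradient is Sobolev training [COJ+17].

Our flow on tasks is a continuous analogue of the successive approximations that prove the open mapping theorem. Inequality (10) is a form of the standard $L^2$ bound on the Gaussian divergence [Nua06]. To our knowledge, the use of integrability to improve optimality guarantees is new.

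## 7 Conclusion

The factor by which an FB model amplifies its own error is set by its integrability defect, up to a ceiling equal to the horizon. Exact representations have no defect, and an approximate one can be given none by construction. The usual zero-shot policies are then, up to a constant, as accurate as the model and its reward encoding.

## Outline of the Appendix

Appendix A treats softmax policies, and models that are merely continuous. Appendix B contains all proofs.

## A Extended Results: Softmax Policies and Continuous Models

In this appendix $S$ is finite and the norm is the sup norm.

### A.1 Entropy Regularization

For a temperature $\tau>0$, let
$$c^\pi(x)=\tau\sum_{t\ge1}\gamma^t\,\mathbb E[\mathrm{Ent}(\pi(s_t))\mid x,\pi].$$
The regularized values are
$$Q_u^\pi=M^\pi u+c^\pi,\qquad V^\pi_u(s)=\mathbb E_{a\sim\pi(s)}Q_u^\pi(s,a)+\tau\,\mathrm{Ent}(\pi(s)).$$
Following [BRMK26], the model also contains an estimate $c_z$ of $c^{\pi_z}$. It sets $q_z=F(\cdot,z)^\top z+c_z$ and $\pi_z=\mathrm{softmax}(q_z/\tau)$. Definition 1 is read with this $q_z$.

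**Theorem 8 (Softmax policies).** Let $b\ge0$. Theorem 3 holds for regularized values, with $\|R\|_\infty+b$ in place of $\|R\|_\infty$ in both $U$ and the bounds, provided that $\|c_z-c^{\pi_z}\|_\infty\le\varepsilon b$ wherever its hypotheses are assumed.

The regularized $Q_u^\star$ is smooth in $u$, and its derivative is the successor measure of the optimal policy. Take $B$ of full rank and any $q$ that is sufficiently $C^1$-close to $Q^\star$ on the compact set $U$. Then $F=\nabla_zq$ and $c_z=q_z-F^\top z$ satisfy the hypotheses with $\kappa=0$, for any prescribed $\varepsilon,b>0$.

### A.2 Continuous Models Contain Exactly Optimal Policies

We return to greedy policies. Under continuity alone, the policy improvement formula of [TO21, Theorem 4] remains accurate with no horizon factor.

**Proposition 9.** Suppose that $\|E_z\|_\infty\le\varepsilon<1/(1+\gamma)$ for all $z$, and that $z\mapsto q_z$ is continuous. Then for each reward $R$ some $\pi_z$ is exactly optimal, and
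$$\big\|Q_R^\star-\sup_zF(\cdot,z)^\top z_R\big\|_\infty\le\varepsilon\|R\|_\infty .$$

## B Proofs

The following lemma covers both settings, with $\tau=0$ and $c^\pi=c_z=0$ for greedy policies. Put
$$v_z(s)=\max_{p\in\mathrm{Prob}(A)}\{\mathbb E_{a\sim p}q_z(s,a)+\tau\,\mathrm{Ent}(p)\},\qquad r_z=q_z-\gamma Pv_z .$$
The maximum is attained at $\pi_z(s)$, so for $\tau=0$ this agrees with Section 2.

**Lemma 10 (Implied rewards; cf. [TO21]).** For every $\pi$ we have $Q^\pi_{r_z}\le q_z$, with equality for $\pi=\pi_z$. On a convex set where the defect is finite, $q_z$ and $r_z$ are locally Lipschitz in $z$ for the sup norm.

*Proof.* The definition of $v_z$ gives
$$r_z+\gamma\tau P\,\mathrm{Ent}(\pi)\le(\mathrm{Id}-\gamma P_\pi)q_z,$$
with equality for $\pi_z$. Apply the positive operator $M^\pi$. For the second claim, apply (2) to segments, and use that $F$ is locally bounded and that $v_z$ is a $1$-Lipschitz function of $q_z$. ∎

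We use (2) in differential form. Along a $C^1$ path, $q_{z_t}(x)$ is locally Lipschitz in $t$, and by Lebesgue differentiation,
$$\Big|\frac d{dt}q_{z_t}(x)-F(x,z_t)^\top\dot z_t\Big|\le\kappa|\dot z_t|\quad\text{for a.e. }t.\tag{6}$$
Integrating (2) against $\nu$ first shows that (6) also holds for $\bar q(z)=\nu q_z$ and $\bar F(z)=\nu F(\cdot,z)$.

### Proof of Proposition 2

(1) The function $q_z(x)=\sup_{z'}F(x,z')^\top z$ is finite and convex in $z$, hence locally Lipschitz. Fix a path and a time $t$ at which $q_{z_t}(x)$ is differentiable. The function $t'\mapsto q_{z_{t'}}(x)-F(x,z_t)^\top z_{t'}$ is nonnegative and vanishes at $t$, so its derivative there is zero. Integration gives (2) with $\kappa=0$.

For an exact model, $q_{z_u}=M^{\pi_{z_u}}u$, so $r_{z_u}=u$. Lemma 10 then gives $F(\cdot,z')^\top z_u=Q_u^{\pi_{z'}}\le q_{z_u}$.

(2) Euler's identity gives $F^\top z=q$. The function $q$ is Lipschitz, and the chain rule applies where $z_t\ne0$. On the set of times where $z_t=0$, the derivatives of $z_t$ and of $q_{z_t}(x)$ both vanish almost everywhere. ∎

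### Proof of Theorems 3 and 8

Take $b=0$ for Theorem 3. Put $n=\|R\|+b$; the case $n=0$ is trivial. It is enough to prove (4), since (3) follows as $\varrho\to\infty$.

*The encoding is injective.* If $z_g=0$, then $M^{\pi_{z_R}}g=E_{z_R}g$. Applying $\mathrm{Id}-\gamma P_{\pi_{z_R}}$ gives $\|g\|\le\delta\|g\|$, so $g=0$. Hence $|z_u|=\|u\|$, and we index everything by $u$.

*The vector field.* Let $w(u)=u-r_u$ and $e_u=Q_u^{\pi_u}-q_u$. By definition, $e_u=E_uu+c^{\pi_u}-c_u$. By Lemma 10, $e_u=M^{\pi_u}w(u)$. So on $U$,
$$\|e_u\|\le\varepsilon(n+\|u-R\|),\qquad \|w(u)\|\le\delta(n+\|u-R\|).\tag{7}$$

The field $w$ is Lipschitz on the cube $U$. Extend it to all rewards by composing with coordinatewise projection onto $U$. This preserves the Lipschitz property and the second bound in (7).

Let $u_t$ solve $\dot u_t=w(u_t)$ with $u_0=R$. Grönwall's inequality gives $n+\|u_t-R\|\le ne^{\delta t}$. Thus $u_t\in U$ up to the time $T$ defined by $e^{\delta T}=1+\varrho$. Note that $e^{-(1-\delta)T}=\theta$.

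*The reward as an average.* On $[0,T]$, the derivative of $e^{-t}u_t$ is $-e^{-t}r_{u_t}$. Therefore
$$R=\int_0^Te^{-t}r_{u_t}\,dt+e^{-T}\big(r_{u_T}+w(u_T)\big).$$
The weights sum to one. For any $\pi$, the map $u\mapsto Q_u^\pi$ is affine, and its linear part has norm $H$. Lemma 10, the bound (7) and integration by parts give
$$Q_R^\pi\le\int_0^Te^{-t}q_{u_t}\,dt+e^{-T}q_{u_T}+\theta H\delta n
=q_R+\int_0^Te^{-t}\frac{dq_{u_t}}{dt}\,dt+\theta H\delta n .\tag{8}$$

*The drift of $q$.* We have $\hat M^uw(u)=e_u-E_uw(u)$. By (6) and (7), for almost every $t\le T$,
$$\Big\|\frac{dq_{u_t}}{dt}\Big\|\le\|e_{u_t}\|+(\varepsilon+\kappa)\|w(u_t)\|\le(\varepsilon+\varepsilon\delta+\kappa\delta)\,ne^{\delta t}.$$
Substituting in (8), we find $Q_R^\pi\le q_R+Cn$, where
$$C=(1-\theta)\frac{\varepsilon+\varepsilon\delta+\kappa\delta}{1-\delta}+\theta H\delta .$$

Also $q_R\le Q_R^{\pi_R}+\varepsilon n$ by (7). These two inequalities bound the gap in $Q$ by $(C+\varepsilon)n$. They also give
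$$V_R^\pi\le v_R+Cn\le V_R^{\pi_R}+(C+\varepsilon)n.$$
Since $\varepsilon+H\delta=2\varepsilon H$, the constant $C+\varepsilon$ equals the bracket in (4). ∎

### Proof of Theorem 4

Write $\beta=\beta(\pi)$. On the kernel of $u\mapsto z_u$, the functional $u\mapsto J_u(\pi)$ is bounded by $\beta\|u\|$. By Hahn–Banach, this restriction extends to all rewards with the same bound. The difference between $J_u(\pi)$ and the extension vanishes on the kernel, so it is a linear function of $z_u$. Hence there is $\psi\in\mathbb R^d$ with
$$|J_u(\pi)-\psi^\top z_u|\le\beta\|u\|\quad\text{for all }u.\tag{9}$$

The map $G(z)=z_{r_z}$ is locally Lipschitz on $Z$, by Lemma 10. By (5), the equation $\dot z_t=z_t-G(z_t)$ started at $z_R$ has a global solution, and $|z_t|\le e^{\delta t}\|R\|$. Thus $e^{-t}z_t\to0$, and
$$z_R=\int_0^\infty e^{-t}G(z_t)\,dt .$$
By (9), Lemma 10 and (5),
$$\psi^\top G(z)\le J_{r_z}(\pi)+\beta\|r_z\|\le\bar q(z)+\beta L|z| .$$
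Applying (9) once more, to $R$, we obtain
$$J_R(\pi)\le\int_0^\infty e^{-t}\bar q(z_t)\,dt+\beta\Big(1+\frac L{1-\delta}\Big)\|R\| .$$

Next,
$$\bar F(z)^\top(z-G(z))=\nu q_z-\nu\hat M^zr_z=\nu E_zr_z .$$
So (6) gives $|\frac d{dt}\bar q(z_t)|\le(\varepsilon_\nu L+\kappa\delta)e^{\delta t}\|R\|$ almost everywhere. It follows that
$$\int_0^\infty e^{-t}\bar q(z_t)\,dt\le\bar q(z_R)+\frac{\varepsilon_\nu L+\kappa\delta}{1-\delta}\|R\| .$$
Finally, $\bar q(z_R)=J_R(\pi_{z_R})-\nu E_{z_R}R\le J_R(\pi_{z_R})+\varepsilon_\nu\|R\|$. Combining these bounds proves the theorem. ∎

### Proof of Corollary 5

Here $|z|$ is the Euclidean norm, and $r_z=B^\top z-\Delta_z^\top z$. So (5) holds with $L=1+\delta$, which gives the first claim.

For the second, let $z_g=0$ and $\|g\|\le1$. The guarantee for $\sigma_0$, applied to $g$ and then to $-g$, gives
$$J_g(\pi)\le J_g(\sigma_0)+\omega\le J_g(\pi_0)+2\omega.$$
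Moreover $J_g(\pi_0)=\nu E_0g\le\varepsilon_\nu$. Thus $\beta(\pi)\le\varepsilon_\nu+2\omega$ for every $\pi$. ∎

### Proof of Theorem 6

*A Gaussian inequality.* Let $\phi\colon\mathbb R^d\to\mathbb R$ and $y\colon\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, and square-integrable together with their derivatives. Then
$$\mathbb E[\nabla\phi^\top y]\le(\mathbb E\phi^2)^{1/2}\big(\mathbb E|y|^2+\mathbb E\|\nabla y\|_{\rm HS}^2\big)^{1/2},\tag{10}$$
where HS denotes the Hilbert–Schmidt norm.

To see this, expand $\phi=\sum_k\phi_k$ and $y=\sum_ky_k$ in Hermite polynomials, grouped by degree. For such functions, the gradient acts term by term, lowers the degree by one, and multiplies the $L^2$ norm of a term of degree $k$ by $\sqrt k$ [Nua06, §1.2]. The left side of (10) is therefore at most $\sum_k\sqrt{k+1}\,\|\phi_{k+1}\|_2\|y_k\|_2$. Cauchy–Schwarz gives (10).

*Reduction to feature space.* Put
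$$w_z=u_z-r_z=\Delta_z^\top z,\qquad y(z)=\mathbb E_\rho[w_zB],\qquad \psi^\pi=\nu M^\pi B.$$
The reward $w_z-B^\top y(z)$ has code $0$ and norm at most $\|w_z\|$. Since $\pi_z$ is optimal for $r_z$,
$$\begin{aligned}J^\star_{u_z}-J_{u_z}(\pi_z)&\le J_{w_z}(\pi_z^\star)-J_{w_z}(\pi_z)\\&\le(\psi^{\pi_z^\star}-\psi^{\pi_z})^\top y(z)+\big(\beta(\pi_z^\star)+\beta(\pi_z)\big)\|w_z\| .\end{aligned}\tag{11}$$
The last term has expectation at most $\bar\beta\sqrt{\mathcal L_0}$.

*The potential.* Let $\phi(z)=J^\star_{u_z}-\bar q(z)$. Since $\bar q(z)=J^\star_{r_z}$, we have $|\phi(z)|\le D\|w_z\|$.

The function $J^\star_{u_z}=\sup_\pi(\psi^\pi)^\top z$ is convex and $D$-Lipschitz, with gradient $\psi^{\pi_z^\star}$ almost everywhere. Applying (6) along coordinate lines gives $\nabla\bar q=\bar F$ almost everywhere. Also $M^{\pi_z}\Delta_z=M^{\pi_z}B-F(\cdot,z)$. Hence
$$\psi^{\pi_z^\star}-\psi^{\pi_z}=\nabla\phi(z)-\nu M^{\pi_z}\Delta_z,\qquad |\nu M^{\pi_z}\Delta_z|\le D\|\Delta_z\| .\tag{12}$$
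In particular, $\phi$ and $\nabla\phi$ are square-integrable.

*The derivative of $y$.* Fix $s$. For almost every $z$, each $q_z(s,a)$ is differentiable with gradient $F(s,a,z)$, and $v_z(s)$ is differentiable. At such a $z$, the nonnegative function $z'\mapsto v_{z'}(s)-q_{z'}(s,\pi_z(s))$ vanishes. So $\nabla_zv_z(s)=F(s,\pi_z(s),z)$.

All these gradients are locally bounded, uniformly in $s$. By Fubini's theorem, the locally Lipschitz map $y$ has weak derivative $\nabla y=\mathbb E_\rho[B\Delta_z^\top]$. Bessel's inequality then gives
$$|y(z)|\le\|w_z\|,\qquad \|\nabla y(z)\|_{\rm HS}\le\|\Delta_z\|.$$

By (10) and (12), the first term on the last line of (11) has expectation at most
$$D\sqrt{\mathcal L_0}\sqrt{\mathcal L_0+\mathcal L_1}+D\sqrt{\mathcal L_1\mathcal L_0}\le\tfrac32D\mathcal L .$$
If $d=\#X$, only the zero reward has code $0$, so $\bar\beta=0$. ∎

### Proof of Theorem 7

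In parts 1–3, take $\rho$ uniform and $B(x)=\mathbf 1_x/\rho(x)$. Then $z_u=u$, and a model is a family of matrices $\hat M^u$.

Given $u\ne0$ and a function $f$ on $X$ with greedy policy $\pi$, choose a vector $\ell$ with $\ell^\top u=1$ and $\|\ell\|_1=1/\|u\|$. The matrix
$$\hat M^u=M^\pi+(f-Q_u^\pi)\,\ell^\top\tag{13}$$
gives $q_u=f$, and has error $\|f-Q^\pi_u\|/\|u\|$.

**Part 1.** From an initial state, each of two actions leads to one of two absorbing states. The reward $R$ is $0$ at the initial state, and $+1$ and $-1$ at the absorbing states. Take the exact model of the environment in which both outcomes have probability $1/2$ under both actions. It is integrable by Proposition 2.

In the true environment, let the action chosen by $\pi_R$ reach the good state with probability $\frac12-\frac\varepsilon{2h}$, and let the other action reach it with probability $\frac12+\frac\varepsilon{2h}$. Every successor measure changes by $\varepsilon$ in norm. The two actions have values $-\varepsilon$ and $\varepsilon$.

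**Part 2.** Take states $1,\dots,n$ with $n=\lceil h\rceil$, and two actions. The next state is uniform, whatever the state and action. Then $\frac12\le\frac hn\le1$, and for deterministic $\pi$,
$$Q_u^\pi(s,a)=u(s,a)+\frac hn\sum_ju(j,\pi(j)).$$

Put $\alpha=\varepsilon/4$, $R(s,1)=1$ and $R(s,2)=1-\alpha$. Let $g_s(u)=u(s,1)-u(s,2)$. On the ball $K=\{\|u-R\|\le\alpha/4\}$, we have $\alpha/2\le g_s\le3\alpha/2$ and $\|u\|\ge7/8$. Define
$$\xi(u)=k\big(1-4\|u-R\|/\alpha\big)_+,\qquad\chi_s(u)=\min\{1,(\xi(u)-s+1)_+\},$$
$$f_u(s,a)=Q_u^\star(s,a)+2\alpha\chi_s(u)\mathbf 1_{a=2}-\frac hn\sum_j\chi_j(u)g_j(u).$$
On $K$, use (13) with $f=f_u$. Outside $K$ we have $f_u=Q_u^\star$, and we use the exact model.

*Error.* On $K$, the greedy action is $1$ where $\chi_s=0$, and $2$ where $\chi_s=1$. At most one $\chi_s$ lies strictly between these values. Hence $\|f_u-Q_u^{\pi_u}\|\le2\alpha+\frac32\alpha\le\varepsilon\|u\|$.

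*Defect.* The function $\xi$ is $(4k/\alpha)$-Lipschitz, so $2\alpha\chi_s$ is $8k$-Lipschitz. We also have $\sum_j\chi_j\le k$ and $\sum_j|\chi_j(u)-\chi_j(u')|=|\xi(u)-\xi(u')|$. Thus $\sum_j\chi_jg_j$ is $(6k+2k)$-Lipschitz on $K$. Both terms vanish outside the interior of $K$, so $f_u-Q_u^\star$ is $16k$-Lipschitz everywhere.

On $K$, the policy $\pi_u$ differs from the optimal one in at most $k$ states. So $\hat M^u$ is within $\varepsilon+2k\le3k$ of the exact model, which is integrable. The defect is therefore at most $19k$.

*Gap.* At $u=R$, the policy plays action $2$ in $k$ states. Its gap is at least $\frac hnk\alpha\ge k\varepsilon/8$.

**Part 3.** There are two states $0,1$ and three actions $a_1,a_2,m$. In a reference environment $P_0$, the actions $a_1,a_2$ keep the state. The action $m$ moves from $1$ to $0$ surely, and from $0$ to $1$ with probability $\lambda=10/(\varepsilon h)$.

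For $i=1,2$, the environment $P_i$ differs only in that $a_i$ moves from $0$ to $1$ with probability $p=\varepsilon/(4h)$. Call a deterministic policy *mobile* if it plays $m$ in at least one state.

*A model of $P_0$ with only mobile policies.* Let $\|u\|=1$. We claim that some mobile policy has all its advantages at most $2\varepsilon/5$. Take a deterministic optimal policy. If it is mobile, the claim holds.

Otherwise it stays in both states, with rewards $y_0,y_1$. Optimality at state $0$ gives $u(0,m)-y_0+\lambda h(y_1-y_0)\le0$, so $y_1-y_0\le\varepsilon/5$. Change its action at state $1$ to $m$. This keeps $V(0)$ and does not increase $V(1)$, so the advantages at state $0$ remain nonpositive. At state $1$, the advantage of staying is at most
$$y_1-(1-\gamma)\big(u(1,m)+hy_0\big)\le y_1-y_0+2/H\le2\varepsilon/5 .$$
This proves the claim.

The mobile policy $\pi$ so obtained is the unique greedy policy for $f=Q^\pi_u+\frac\varepsilon2\mathbf 1_{a=\pi(s)}$. Use (13), and extend to all $u\ne0$ by scale invariance. At $u=0$, use any mobile policy and its successor measure. The model has error $\varepsilon/2$ in $P_0$.

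*The model also fits $P_i$.* Let $\pi$ be mobile, let $\|g\|\le1$, and let $V$ be the value of $\pi$ for $g$ in $P_0$. The resolvent identity gives
$$(M_i^\pi-M_0^\pi)g=\gamma p\,\big(V(1)-V(0)\big)\,M_i^\pi\mathbf 1_{(0,a_i)} .$$
If $\pi(1)=m$, then
$$V(1)-V(0)=\frac{g(1,m)-g(0,\pi(0))}{1+\gamma\lambda\mathbf 1_{\pi(0)=m}}$$
is at most $2$ in absolute value, and $M_i^\pi\mathbf 1_{(0,a_i)}\le H$. Otherwise $\pi(0)=m$, so $M_i^\pi\mathbf 1_{(0,a_i)}\le1$, while $|V(1)-V(0)|\le2H$.

In both cases $\|M_i^\pi-M_0^\pi\|_\infty\le2hp=\varepsilon/2$. So the model has error $\varepsilon$ in $P_1$ and in $P_2$.

*No policy suits both environments.* Let $R=-1$ for action $m$. For the other actions, let $R=0$ at state $0$ and $R=\varepsilon/20$ at state $1$. In $P_i$, the policy that always plays $a_i$ has
$$W:=V(1)-V(0)=\frac{\varepsilon H/20}{1+\varepsilon/4}.$$
At state $0$, the other staying action has advantage $-\eta$, where $\eta=\gamma pW\in[\varepsilon^2/90,\varepsilon^2/80]$. The action $m$ has advantage $-1+\gamma(\lambda-p)W\le-1/2$. At state $1$, no advantage is positive. So this policy is optimal.

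Given any policy $\pi$, choose $i$ with $\pi(a_i|0)\le1/2$, and put $\sigma=\pi(m|0)$. In $P_i$, its gap is the expected discounted sum of the losses $V^\star(s_t)-Q^\star(s_t,a_t)\ge0$. Each visit to state $0$ costs at least $\eta/2+\sigma/4$ on average, and the probability of leaving is at most $p+\sigma\lambda$. The gap from state $0$ is therefore at least
$$H\,\frac{\eta/2+\sigma/4}{1+h(p+\sigma\lambda)}\ge H\,\frac{\eta/2+\sigma/4}{9/8+10\sigma/\varepsilon}\ge H\min\Big\{\frac{4\eta}9,\frac\varepsilon{40}\Big\}\ge\frac{\varepsilon^2H}{250}.$$

**Part 4.** Take one state, two actions, $\rho$ uniform and $B(a)=\sqrt2\,\mathbf 1_a$. Choosing the wrong action for $u_z$ costs $\sqrt2h|z_1-z_2|$ in return. Let $F^\star$ be an exact model, and let $t\to0$.

For the first family, let $O$ be the rotation by angle $t$, and set $F(\cdot,z)=O^\top F^\star(\cdot,Oz)$. This model is integrable by Proposition 2(1). Here $\Delta_z=(\mathrm{Id}-O^\top)B$, so $\mathcal L=\Theta(t^2)$. The action is wrong on two sectors of angle $t$ adjacent to the diagonal, so the average gap is $\Theta(t^2)$.

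For the second family, change $F^\star$ only on the cone $0<|z_1-z_2|\le t|z|$. There, let $z'=(z_2,z_1)$ and set
$$F(\cdot,z)=M^{\pi^\star_{z'}}\Big(B-(u_z-u_{z'})\frac z{|z|^2}\Big).$$
Then $q_z=Q^\star_{u_{z'}}$, so the action is wrong. Also $\Delta_z=(u_z-u_{z'})z/|z|^2$ has norm at most $\sqrt2\,t$. The cone has probability $\Theta(t)$. Hence $\mathcal L=O(t^3)$, while the average gap is $\Theta(t^2)$. ∎

### Proof of Proposition 9

Put $\delta=(1+\gamma)\varepsilon$. As in the proof of Theorem 3, the encoding is injective, and $u-r_u=(\mathrm{Id}-\gamma P_{\pi_u})E_uu$ has norm at most $\delta\|u\|$.

The continuous map $u\mapsto R+u-r_u$ therefore sends the closed ball of radius $\|R\|/(1-\delta)$ into itself. By Brouwer's theorem it has a fixed point $u$. Then $r_u=R$, so $\pi_u$ is optimal for $R$ by Lemma 10.

It follows that $Q_R^\star=\sup_zQ_R^{\pi_z}$. Each $Q_R^{\pi_z}$ is within $\varepsilon\|R\|$ of $F(\cdot,z)^\top z_R$, which gives the bound. ∎
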